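# ON GENERIC HÖLDER STABILITY IN QUASICONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dugošija proved that a semi-infinite problem with continuous quasiconvex data is stable if its optimal set is nonempty and bounded and its feasible sets converge. He derived the convergence from strict quasiconvexity and Slater's condition. We show that, after almost every rigid motion of the objective and almost every common shift of the right-hand sides, it is enough to have a solution that is not an unconstrained local minimizer. This solution is then unique, the problem is stable, and a perturbation of the constraints of uniform size $\varepsilon$ moves the solution by $O(\sqrt\varepsilon)$. Perturbations of the objective enter through a descent modulus, which is at most linear for convex objectives. No smoothness is assumed, and the rate is optimal in every dimension $n\ge2$.

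*Key words and phrases:* Parametric semi-infinite optimization, quasiconvexity, Hölder stability, generic properties

## 1. INTRODUCTION

We study the family of problems

$$(P_\theta):\qquad \inf f(x,\theta)\quad\text{subject to}\quad g_t(x,\theta)\le0,\quad t\in T,$$

under the standing assumptions of [7]:

- $x$ ranges over the Euclidean space $E^n$, and $\theta$ over a metric space $\Theta$;
- $T$ is a nonempty compact space;
- $f$ is continuous in $(x,\theta)$, and $g$ is continuous in $(x,\theta,t)$;
- all $f(\cdot,\theta)$ and $g_t(\cdot,\theta)$ are quasiconvex, that is, have convex sublevel sets.

Let $X(\theta)$ be the feasible set and $S(\theta)$ the optimal set. Fix $\theta_0\in\Theta$ and put
$$f_0=f(\cdot,\theta_0),\qquad G=\max_{t\in T}g_t(\cdot,\theta_0).$$
Both functions are continuous and quasiconvex. As in [7] and [8], the problem is *stable at* $\theta_0$ if

(i) $S(\theta)\ne\emptyset$ for all $\theta$ near $\theta_0$;

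(ii) whenever $\theta_k\to\theta_0$ and $s_k\in S(\theta_k)$, the sequence $(s_k)$ is bounded and accumulates only in $S(\theta_0)$.

Theorem 1 of [7] gives stability when $S(\theta_0)$ is nonempty and bounded and $X(\theta)\to X(\theta_0)$ in Kuratowski's sense. Our aim is to obtain the optimal rate in (ii), and to dispense with the boundedness and convergence hypotheses, for problems in general position.

Adding a linear function may destroy quasiconvexity, so we define general position by motions. Let $M$ be the group of maps $m=(A,p)$, $mx=Ax+p$, with $A\in SO(n)$ and $p\in E^n$. It carries the product of Haar and Lebesgue measure. For $m\in M$ and $r\in R$ consider

$$(P^{m,r}_\theta):\qquad \inf f(mx,\theta)\quad\text{subject to}\quad g_t(x,\theta)\le r,\quad t\in T.$$

When this problem is discussed, $X(\theta)$ and $S(\theta)$ refer to it, and $\varphi=f_0\circ m$. A point $x_0\in S(\theta_0)$ is a *binding solution* if it is not a local minimizer of $\varphi$ on $E^n$.

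Balls $B(x,\rho)$ are closed, and $B=B(0,1)$. The distance between two sets is the infimum of the distances between their points, and is $+\infty$ if one set is empty. On a ball $U$ centred at $x_0$ we measure perturbations by

$$\begin{aligned}
\delta(\theta)&=\max_{x\in U}|f(mx,\theta)-\varphi(x)|,\\
\alpha(\theta)&=\sup_{x\in U}\operatorname{dist}\big(x,\{\varphi\le\varphi(x)-2\delta(\theta)\}\big),\\
\beta(\theta)&=\max_{x\in U,\ t\in T}|g_t(x,\theta)-g_t(x,\theta_0)|,\\
\gamma(\theta)&=\inf\{\varepsilon>0\mid X(\theta)\cap U\subset X(\theta_0)+\varepsilon B,\ \ X(\theta_0)\cap U\subset X(\theta)+\varepsilon B\}.
\end{aligned}$$

REMARK. The descent modulus $\alpha$ vanishes if the objective does not depend on $\theta$. Suppose that $x_0$ is binding, $U$ is small, and $\varphi$ is either convex or $C^1$ near $x_0$ with $\nabla\varphi(x_0)\ne0$. Then $\alpha=O(\delta)$ as $\theta\to\theta_0$. Indeed, from every $x\in U$ the function $\varphi$ decreases at a uniform linear rate, towards a fixed better point in the first case and along $-\nabla\varphi(x_0)$ in the second.

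## 2. CONDITIONS FOR STABILITY

We first put the qualitative results of [7] into an exact form.

**THEOREM 1.** (a) *$(P_\theta)$ is stable at $\theta_0$ if and only if $S(\theta_0)$ is nonempty and bounded and $\operatorname{dist}(X(\theta),S(\theta_0))\to0$ as $\theta\to\theta_0$.*

(b) *Let $S(\theta_0)$ be nonempty and bounded. All families with the given data at $\theta_0$ are stable there if and only if $S(\theta_0)$ meets $\operatorname{cl}\{G<0\}$.*

(c) *Fix $m$. For all but countably many $r$, $(P^{m,r}_\theta)$ is stable at $\theta_0$ if and only if $S(\theta_0)$ is nonempty and bounded.*

PROOF. Necessity in (a) follows from the definition; use $\theta_k=\theta_0$ for boundedness. Now let $S_0=S(\theta_0)$ be nonempty and bounded, with optimal value $v_0$. Let $\theta_k\to\theta_0$, and let $a_k\in X(\theta_k)$ satisfy $\operatorname{dist}(a_k,S_0)\to0$. Then $f(a_k,\theta_k)\to v_0$. We claim that

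$$x_k\in X(\theta_k),\quad \limsup f(x_k,\theta_k)\le v_0\quad\Longrightarrow\quad\operatorname{dist}(x_k,S_0)\to0.\tag{1}$$

Otherwise infinitely many segments $[a_k,x_k]$ contain a point at a fixed distance $\eta>0$ from $S_0$. By quasiconvexity and continuity, an accumulation point of these points is optimal, which is impossible.

By (1), for each $\eta>0$ and large $k$, the nonempty closed set $\{x\in X(\theta_k)\mid f(x,\theta_k)\le f(a_k,\theta_k)\}$ lies in $S_0+\eta B$. Hence $\emptyset\ne S(\theta_k)\subset S_0+\eta B$. This proves (a).

Each point of $\{G<0\}$ is feasible for all $\theta$ near $\theta_0$, so (a) gives sufficiency in (b). For necessity, apply (a) to the constraints $g_t(x,\theta_0)+\tau\le0$ with parameter $\tau\downarrow0$.

In (c), the optimal value at $\theta_0$ is monotone in $r$, hence continuous outside a countable set. At a continuity point with $S_0$ nonempty and bounded, there is a minimizing sequence in $\{G<r\}$. It approaches $S_0$ by (1), and (b) applies. ∎

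Our main result is quantitative.

**THEOREM 2.** (a) *For almost every $(m,r)\in M\times R$ the following holds. If $(P^{m,r}_{\theta_0})$ has a binding solution $x_0$, then $S(\theta_0)=\{x_0\}$ and the problem is stable at $\theta_0$. Moreover, for every ball $U$ centred at $x_0$ there is a constant $C$ such that*

$$|s-x_0|\le C\sqrt{\alpha(\theta)+\beta(\theta)}\qquad\text{for all }\theta\text{ near }\theta_0\text{ and all }s\in S(\theta).\tag{2}$$

(b) *Fix $r=0$ and assume that $X(\theta)\to X(\theta_0)$. Then the same statement, with $\gamma$ in place of $\beta$, holds for almost every $m\in M$.*

*The exceptional sets depend only on $f_0$ and $G$.*

The proof rests on five lemmas. The letter $C$ denotes constants that may change from line to line.

**LEMMA 1.** *Let $\Phi$ be continuous and quasiconvex on a ball $Q\subset E^d$. Almost every $w\in Q$ lies on the boundary of a ball in $Q$ on which $\Phi\le\Phi(w)$.*

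PROOF. Fix a small $\rho>0$ and let $Z=\{z\mid B(z,\rho)\subset Q\}$. For $\eta\ge0$, let $\Gamma_\eta$ be the set of $w$ for which some $z\in Z$ satisfies $|w-z|=\rho$ and $\Phi\le\Phi(w)+\eta$ on $B(z,\rho)$. These compact sets decrease to $\Gamma_0$ as $\eta\downarrow0$. It suffices to prove $\operatorname{vol}\Gamma_\eta\ge\operatorname{vol}Z$ for $\eta>0$, since we may then let $\eta\to0$ and $\rho\to0$.

Put $\ell_j=\min\Phi+j\eta/2$ and $Q_j=\{w\in Q\mid\Phi(w)\le\ell_j\}$, and choose $J$ with $Q_J=Q$. By uniform continuity there is $\sigma>0$ such that $\Phi(w')\ge\ell_{j+1}$ implies $\operatorname{dist}(w',Q_j)\ge\sigma$. For large $L$, consider the convex function
$$\Psi_0=\sum_{j=0}^JL^j\operatorname{dist}(\cdot,Q_j).$$
If $\Phi(w')>\Phi(w)+\eta$ and $j$ is the least index with $w\in Q_j$, then $\Phi(w')>\ell_{j+1}$. Therefore
$$\Psi_0(w')-\Psi_0(w)\ge L^j\Big(\sigma-\frac{\operatorname{diam}Q}{L-1}\Big)\ge\frac\sigma2 .$$
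Mollifying $\Psi_0$ and adding a small multiple of $|w|^2$, we obtain a smooth strictly convex $\Psi$ such that, on $Q$, $\Phi(w')>\Phi(w)+\eta$ implies $\Psi(w')>\Psi(w)$.

Let $\Gamma$ be the compact set of maximizers of $\Psi$ on the balls $B(z,\rho)$, $z\in Z$. Then $\Gamma\subset\Gamma_\eta$. At such a maximizer $w$ we have $\nabla\Psi\ne0$ and $z=w-\rho\nu(w)$, where $\nu=\nabla\Psi/|\nabla\Psi|$. Convexity and the second-order condition for a maximum give $0\le D^2\Psi\le|\nabla\Psi|/\rho$ on $\nu^\perp$.

With respect to $\nu^\perp\oplus R\nu$, the matrix $I-\rho D\nu$ is block triangular. Its diagonal blocks are $I-\rho D^2\Psi|_{\nu^\perp}/|\nabla\Psi|$ and $1$, so its determinant lies in $[0,1]$. The area formula gives $\operatorname{vol}Z\le\operatorname{vol}\Gamma$. ∎

For a function $\Phi$ on $E^n$, let $\Sigma(\Phi)$ be the set of pairs $(y,\nu)$ with $|\nu|=1$ such that $\langle\nu,y'-y\rangle\le0$ whenever $\Phi(y')\le\Phi(y)$. The next lemma treats all levels of $\Phi$ at once. We need this because the optimal level depends on the motion.

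**LEMMA 2.** *Let $\Phi:E^n\to R$, and let $Z\subset E^n$ be a null set.*

(i) *The points $y$ such that $y+\nu\in Z$ for some $(y,\nu)\in\Sigma(\Phi)$ form a null set.*

(ii) *Let $K$ be nonempty, compact and convex. For almost every $m=(A,p)$ there is $\lambda\in[1,2]$ with this property: if $u$ is a unit outer normal to $K$ at $x$ and $(mx,-Au)\in\Sigma(\Phi)$, then $x+\lambda u\notin Z$.*

PROOF. For $(y,\nu)\in\Sigma(\Phi)$ and $0<h\le1$ define
$$\operatorname{cap}(y,\nu,h)=\{w\in B(y,1)\mid\langle\nu,w-y\rangle\ge1-h^2\}.$$
It lies in $B(y+\nu,\sqrt2h)$ and has volume at least $h^{n+1}/C$. We claim that if $\operatorname{cap}(y,\nu,h)$ and $\operatorname{cap}(y',\nu',h)$ share a point $w$, then

$$|y-y'|\le3h,\qquad|\nu-\nu'|\le3h,\qquad|\langle\nu,y-y'\rangle|,\ |\langle\nu',y-y'\rangle|\le9h^2.\tag{3}$$

We may assume $\Phi(y)\le\Phi(y')$. Then
$$1\ge\langle\nu',w-y\rangle\ge\langle\nu',w-y'\rangle\ge1-h^2 .$$
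So $|\langle\nu',y-y'\rangle|\le h^2$, and both $w-y$ and $w-y'$ are within $\sqrt2h$ of $\nu'$. Also $w-y$ is within $\sqrt2h$ of $\nu$. Thus $|y-y'|$ and $|\nu-\nu'|$ are at most $2\sqrt2h$, and (3) follows.

(i) Take an open $O\supset Z$ of small volume, and consider the caps in $O$ with $h\in\{1,\frac12,\frac14,\dots\}$. Select a maximal disjoint family with $h=1$, extend it to a maximal disjoint family by caps with $h=\frac12$, and so on. Call the selected caps $\operatorname{cap}(y_j,\nu_j,h_j)$.

If $(y,\nu)\in\Sigma(\Phi)$ and $y+\nu\in Z$, then $\operatorname{cap}(y,\nu,h)\subset O$ for a small dyadic $h$. This cap meets a selected cap with $h_j\ge h$, and so does the larger $\operatorname{cap}(y,\nu,h_j)$. By (3), $|y-y_j|\le3h_j$ and $|\langle\nu_j,y-y_j\rangle|\le9h_j^2$. These regions have total volume at most $C\sum h_j^{n+1}\le C\operatorname{vol}O$, which proves (i).

(ii) We may restrict $p$ to a bounded set, so that all $mK$ lie in a fixed ball. For $Z'\subset E^n$, let $\mathcal E(Z')$ consist of the pairs $(m,\lambda)$, $1\le\lambda\le2$, such that $x+\lambda u\in Z'$ for some $x,u$ as in the statement. We show that $\mathcal E(Z')$ has outer measure at most $Ch^n$ if $\operatorname{diam}Z'\le h\le1$. By covering $Z$, it follows that $\mathcal E(Z)$ is null, and Fubini's theorem gives (ii).

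Fix one point $\bar x+\bar\lambda\bar u\in Z'$ of this form, and let $x+\lambda u\in Z'$ be another. The projection $\pi$ onto $K$, the map $\mathrm{id}-\pi$, and the projection onto $B$ are nonexpansive. Hence
$$|x-\bar x|,\ |u-\bar u|,\ |\lambda-\bar\lambda|\le h,\qquad0\le\langle u,x-\bar x\rangle\le\langle u-\bar u,x-\bar x\rangle\le h^2 .$$
Choose a maximal disjoint family $\operatorname{cap}(y_j,\nu_j,h)$ with $y_j$ in the fixed ball. It has at most $Ch^{-n-1}$ members, and $\operatorname{cap}(mx,-Au,h)$ meets one of them. For that $j$, (3) and the last display give
$$|A\bar u+\nu_j|\le4h,\qquad|m\bar x-y_j|\le4h,\qquad|\langle\nu_j,m\bar x-y_j\rangle|\le13h^2 .$$
The first inequality confines $A$ to a set of Haar measure at most $Ch^{n-1}$. Given $A$, the other two confine $p$ to a set of volume at most $Ch^{n+1}$. Finally, $\lambda$ lies in an interval of length $2h$. The total is at most $Ch^{-n-1}h^{n-1}h^{n+1}h=Ch^n$. ∎

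In the remaining lemmas $f_0$ and $G$ are arbitrary continuous quasiconvex functions, and $Q$ is a nonempty compact convex set. Put
$$F_\ell=\{f_0\le\ell\},\quad O_\ell=\{f_0<\ell\},\quad K_r=\{x\in Q\mid G(x)\le r\},\quad \mathcal I=(\min\nolimits_QG,\infty).$$

**LEMMA 3.** *Let $D(z,r)=\operatorname{dist}(z,K_r)^2$. For almost every $(z_0,r)\in E^n\times\mathcal I$ and every $\eta>0$ there is $C_\eta$ such that*

$$D(z,r)-D(z,r+\varepsilon)\le C_\eta\varepsilon+\eta|z-z_0|^2\tag{4}$$

*for all $z$ near $z_0$ and all small $\varepsilon>0$.*

PROOF. Since $D$ is locally bounded and nonincreasing in $r$, the derivative $\mu=-\partial D/\partial r$ is a locally finite nonnegative measure. For $\kappa>0$, the cylinders
$$P=B(z_0,h)\times[r-\kappa h^2,r+\kappa h^2]$$
are the balls of the metric $\max\{|z-z'|,\sqrt{|r-r'|/\kappa}\}$. Their volume is a constant times $\kappa h^{n+2}$.

In a fixed compact subset of $E^n\times\mathcal I$, consider the points for which $\mu(P)>\sqrt\kappa\,h^{n+2}$ for some $h\le1$. By the Vitali covering lemma they have outer measure $O(\sqrt\kappa)$ as $\kappa\to0$. Apply the Borel–Cantelli lemma with $\kappa=4^{-j}$. At almost every $(z_0,r)$ there are then arbitrarily small $\kappa$ such that $\mu(P)\le\sqrt\kappa\,h^{n+2}$ for all $h\le1$.

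Fix such a point and let $\Delta=D(\cdot,r)-D(\cdot,r+\varepsilon)\ge0$. If $\varepsilon\le\kappa h^2$, then $\int_{B(z_0,h)}\Delta\le\mu(P)$. The function $\Delta+|\cdot|^2$ is convex, because $D(\cdot,r)$ and $|\cdot|^2-D(\cdot,r+\varepsilon)$ are. For $|z-z_0|\le h/2$ and $0<\sigma\le1/2$, Jensen's inequality on $B(z,\sigma h)$ therefore gives
$$\Delta(z)\le(C\sqrt\kappa\,\sigma^{-n}+\sigma^2)h^2 .$$
Choose $\sigma$, and then $\kappa$, so that the bracket is at most $\eta/4$. Taking $h^2=4|z-z_0|^2+\varepsilon/\kappa$ yields (4). ∎

**LEMMA 4.** *Let $K$ be nonempty, compact and convex. For almost every $A$, the following holds for almost every $p$, with $m=(A,p)$. Suppose that $x_0$ minimizes $f_0\circ m$ on $K$, with value $v$, and that $y_0=mx_0\in\operatorname{cl}O_v$. Then there are a unit vector $\nu$ and a constant $C_0$ such that, for all $x\in K$ and $y\in F_v$,*

$$\langle\nu,y-y_0\rangle\le0\le\langle\nu,mx-y_0\rangle,\tag{5}$$

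$$|x-x_0|^2\le C_0\big(|mx-y|^2+2\langle\nu,mx-y\rangle\big).\tag{6}$$

PROOF. *Step 1: separation.* If $O_\ell\neq\emptyset$ and $F_\ell\ne\operatorname{cl}O_\ell$, then $\{f_0=\ell\}$ has interior points, because $F_\ell$ is the closure of its interior. There are only countably many such $\ell$. Under our hypothesis, $p$ lies on the boundary of the open convex set $O_v-AK$, and such a boundary is null. After discarding a null set of $p$, we may thus assume $F_v=\operatorname{cl}O_v$. Separating $O_v$ from $mK$ gives (5), with strict inequality for $y\in O_v$.

*Step 2: the exceptional motions.* Define a continuous function on $M$ by
$$W(m')=\min\{f_0(y)\mid\operatorname{dist}(y,m'K)\le1\}.$$
Let $\Omega\subset M$ be the union of the interiors of all balls, in smooth charts, on which $-W$ is quasiconvex. Countably many of these interiors cover $\Omega$. By Lemma 1 there is a null set $Z\subset M$ such that each $m'\in\Omega\setminus Z$ lies, in some chart, on the boundary of a ball on which $W\ge W(m')$. This then holds in every chart, since a smooth domain has an interior ball at each boundary point.

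For almost every $A$ the section $Z_A=\{q\mid(A,q)\in Z\}$ is null. Let $V(q)=\min_{x\in K}f_0(Ax+q)$. Its sublevel set $\{V\le v\}$ is $F_v-AK$, so (5) shows that $(p,\nu)\in\Sigma(V)$. By Lemma 2(i), after discarding another null set of $p$ we have
$$m^*:=(A,p+\nu)\notin Z .$$

*Step 3: $m^*\in\Omega$.* Change coordinates isometrically so that $m$ is the identity and $x_0=y_0=0$. Then $m^*x=x+\nu$, and $W(m^*)=v$ by Step 1. Write $w=(\Xi,q)$, where $\Xi$ is a skew-symmetric matrix, with the Frobenius norm, and $q\in E^n$. For any $L>0$, the formula
$$m_wx=e^\Xi x+q+(1-L|w|^2)\nu$$
defines a chart near $w=0$, centred at $m^*$. Put $\psi_{x,y}(w)=|m_wx-y|^2-1$ and $Y=K+3B$.

By compactness there is $v_1>v$ such that $\langle\nu,y\rangle\le1/2$ on $Y\cap F_{v_1}$. Let $x\in K$ and $y\in Y\cap F_{v_1}$. The Hessian of $\psi_{x,y}$ at $0$ is
$$H(x,y)-4L\langle\nu,x+\nu-y\rangle I,$$
where $H$ is bounded and independent of $L$, and the scalar product is at least $1/2$. Fix $L$ so large that these Hessians are at most $-I$. All these $\psi_{x,y}$ are then concave on one ball about $0$.

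Shrink that ball so that $W(m_w)<v_1$ and $m_wK+B\subset Y$ on it. Within the ball, for $\ell<v_1$,
$$\{w\mid W(m_w)>\ell\}=\bigcap_{x\in K,\ y\in Y\cap F_\ell}\{\psi_{x,y}>0\}$$
is convex. For $\ell\ge v_1$ the left side is empty. Hence $m^*\in\Omega$.

*Step 4: the estimate.* By Step 2, $W(m_w)\ge v$ on some ball $B(\rho a,\rho)$ with $|a|=1$. On this ball $\psi_{x,y}>0$ for $x\in K$ and $y\in O_v$. Consequently $\psi_{x,y}\ge0$ there for $y\in F_v$.

Let $x\in K$, $y\in Y\cap F_v$ and $\psi=\psi_{x,y}$. Let $\zeta$ be the component of $\nabla\psi(0)$ orthogonal to $a$. If $\zeta\ne0$ and $0\le\tau\le\rho$, the point $-\tau\zeta/|\zeta|+(\tau^2/\rho)a$ lies in $B(\rho a,\rho)$. Taylor's formula gives
$$0\le\psi(0)-\tau|\zeta|+C\tau^2,$$
with $C$ independent of $x,y$. Enlarge $C$ so that always $|\zeta|\le2C\rho$, and take $\tau=|\zeta|/(2C)$. Then $|\zeta|^2\le4C\psi(0)$.

With $b=x+\nu-y$ we have
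$$\psi(0)=|x-y|^2+2\langle\nu,x-y\rangle,\qquad\nabla\psi(0)=(bx^\top-xb^\top,\ 2b).$$
The case $x=y=0$ shows that $a$ is parallel to $(0,\nu)$. Hence, in general, $|bx^\top-xb^\top|^2\le|\zeta|^2\le C\psi(0)$. By (5), $|b-\nu|^2\le\psi(0)$ and $0\le\langle\nu,x\rangle\le\psi(0)/2$. Since $K$ is bounded,
$$|x|^2=\tfrac12|\nu x^\top-x\nu^\top|^2+\langle\nu,x\rangle^2\le C\psi(0).$$
This is (6) for $y\in Y$. For $y\notin Y$ the bracket in (6) is at least $9$, so it suffices to enlarge the constant. ∎

For $(m,r)\in M\times\mathcal I$ and $\varepsilon>0$ define
$$v(m,r)=\min_{x\in K_r}f_0(mx),\qquad N(m,r,\varepsilon)=\{x\in K_{r+\varepsilon}\mid\operatorname{dist}(mx,F_{v(m,r)})\le\varepsilon\}.$$
Let $\mathcal A$ be the set of $(m,r)$ for which $mK_r$ meets $\operatorname{cl}O_{v(m,r)}$. For $k=1,2,\dots$, let $\mathcal G_k$ be the set of $(m,r)$ with $\operatorname{diam}N(m,r,\varepsilon)\le k\sqrt\varepsilon$ for all $\varepsilon>0$.

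**LEMMA 5.** *The sets $\mathcal A$ and $\mathcal G_k$ are Borel, and $\mathcal A\setminus\bigcup_k\mathcal G_k$ is null.*

PROOF. Put $f^\varepsilon(y)=\min_{B(y,\varepsilon)}f_0$. By compactness, $v$ and $\min_{K_r}f^\varepsilon\circ m$ are lower semicontinuous in $(m,r)$. Thus $\mathcal A=\bigcap_j\{\min_{K_r}f^{1/j}\circ m<v\}$ is Borel. The diameter of $\{x\in K_{r+\varepsilon}\mid f^\varepsilon(mx)\le\ell\}$ is upper semicontinuous in $(m,r,\ell)$. Substituting $\ell=v(m,r)$ and using rational $\varepsilon$ shows that $\mathcal G_k$ is Borel.

By Fubini's theorem we may now work with almost every $r$, then almost every $A$, then almost every $p$. Fix $r$ such that the conclusion of Lemma 3 holds for all $z_0$ outside a null set $Z$. Let $m$ satisfy Lemma 4 and Lemma 2(ii) for $K=K_r$, $\Phi=f_0$ and this $Z$. Suppose that $(m,r)\in\mathcal A$.

A point $x_0\in K_r$ with $mx_0\in\operatorname{cl}O_v$ is a minimizer, so Lemma 4 applies. Again let $m$ be the identity and $x_0=0$. By (5), $-\nu$ is an outer normal to $K_r$ at $0$, and $(0,\nu)\in\Sigma(f_0)$. Hence (4) holds at $z_0=-\lambda\nu$ for some $\lambda\in[1,2]$. We use it with $\eta=1/(8C_0+4)$.

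Let $x\in N(m,r,\varepsilon)$, with $|x|$ and $\varepsilon$ small. Choose $y\in F_v$ with $|x-y|\le\varepsilon$, and let $x'$ be the projection of $z=x-\lambda\nu$ onto $K_r$. Since $D(z,r+\varepsilon)\le\lambda^2$, (4) gives
$$|x'-x|^2+2\lambda\langle\nu,x'-x\rangle\le C_\eta\varepsilon+\eta|x|^2 .$$
As $\langle\nu,x'-y\rangle\ge0$ and $1\le\lambda\le2$, it follows that
$$e:=|x'-x|^2+2\langle\nu,x'-y\rangle\le(C_\eta+4)\varepsilon+\eta|x|^2 .$$
By (6), $|x'|^2\le2C_0(e+\varepsilon^2)$. Therefore
$$|x|^2\le2|x'|^2+2e\le(4C_0+2)e+4C_0\varepsilon^2\le C\varepsilon+\tfrac12|x|^2 .$$

So, for small $\varepsilon$, the points of $N(m,r,\varepsilon)$ in a fixed ball about $0$ satisfy $|x|^2\le2C\varepsilon$. This set is convex and contains $0$, so for small $\varepsilon$ it has no points outside that ball. For the remaining $\varepsilon$ we use $N(m,r,\varepsilon)\subset Q$. Hence $(m,r)\in\mathcal G_k$ for some $k$. ∎

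PROOF OF THEOREM 2. (a) Apply Lemma 5 to each ball $Q$ with rational centre and radius. For each $Q$ and $k$, discard:

- the set $M\times\{\min_QG\}$;
- the set $\mathcal A\setminus\bigcup_j\mathcal G_j$;
- the pairs $(m,r)\in\mathcal G_k$ for which $r$ is not a density point of $\{r'\mid(m,r')\in\mathcal G_k\}$.

By Lemma 5, Lebesgue's density theorem and Fubini's theorem, the discarded set is null.

Take a remaining pair $(m,r)$ with a binding solution $x_0$. Choose $Q\subset\operatorname{int}U$ with $x_0\in\operatorname{int}Q$. Then $(m,r)\in\mathcal A$, so $(m,r)\in\mathcal G_k$ for some $k$. The set $S(\theta_0)\cap Q$ lies in every $N(m,r,\varepsilon)$, hence equals $\{x_0\}$. Since $S(\theta_0)$ is convex, $S(\theta_0)=\{x_0\}$.

By density there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, some $r'\in[r-2\varepsilon,r-\varepsilon]$ has $(m,r')\in\mathcal G_k$. Let $a$ minimize $\varphi$ on $K_{r'}$. Both $a$ and $x_0$ belong to $N(m,r',3\varepsilon)$, so $|a-x_0|\le k\sqrt{3\varepsilon}$. Thus $x_0\in\operatorname{cl}\{G<r\}$, and Theorem 1(b) gives stability. In particular, $S(\theta)\subset Q$ for $\theta$ near $\theta_0$.

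For such $\theta$, let $s\in S(\theta)$ and $\alpha(\theta)+\beta(\theta)<\varepsilon<\varepsilon_0$. The corresponding point $a$ is feasible for $\theta$. Hence
$$\varphi(s)\le\varphi(a)+2\delta(\theta)=v(m,r')+2\delta(\theta),\qquad G(s)\le r+\varepsilon\le r'+3\varepsilon .$$
The definition of $\alpha$ gives $\operatorname{dist}(ms,F_{v(m,r')})\le\varepsilon$. So $s\in N(m,r',3\varepsilon)$ and $|s-x_0|\le k\sqrt{3\varepsilon}$. Letting $\varepsilon\downarrow\alpha+\beta$ proves (2). If $\alpha+\beta\ge\varepsilon_0$, then (2) follows from $s\in Q$.

(b) Apply Lemma 5 to each nonempty set $K=X(\theta_0)\cap Q$, where $Q$ is a rational ball, with a constant function in place of $G$. Nothing then depends on $r$, and we omit it. Discard $\mathcal A\setminus\bigcup_j\mathcal G_j$, and the motions $(A,p)\in\mathcal G_k$ for which $p$ is not a density point of $\{p'\mid(A,p')\in\mathcal G_k\}$.

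For a remaining motion with a binding solution $x_0$, choose $Q$ and $k$ as in (a). Uniqueness follows as before, and stability follows from Theorem 1(a).

The function $V(q)=\min_{x\in K}f_0(Ax+q)$ is continuous and quasiconvex. Since $x_0$ is binding, $V<V(p)$ on some ball $B(p-b,\rho)$. Let $\varepsilon$ be small and put $\tau=4\varepsilon/\rho\le1$. By density there is $m'=(A,p')\in\mathcal G_k$ with $|p'-p-\tau b|\le\rho\tau/2$. Then $|p'-p|\le C\varepsilon$ and
$$B(p,\varepsilon)\subset\frac{p'+\tau B(p-b,\rho)}{1+\tau}.$$
Quasiconvexity shows first that $v':=V(p')\ge V(p)$, and then that $V\le v'$ on $B(p,\varepsilon)$. Equivalently, $\varepsilon B\subset F_{v'}-mK$.

Let $\theta$ be near $\theta_0$, with $\alpha(\theta)+\gamma(\theta)<\varepsilon$. The compact convex set $K'=X(\theta)\cap(K+\varepsilon B)$ lies in $U$, and $K\subset K'+\varepsilon B$. Hence
$$\varepsilon B\subset(F_{v'}-mK')+\varepsilon B .$$
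By separation, the closed convex set $F_{v'}-mK'$ contains $0$. So some $a\in X(\theta)\cap U$ has $\varphi(a)\le v'$. As in (a), every $s\in S(\theta)$ then satisfies $\operatorname{dist}(ms,F_{v'})\le\varepsilon$.

Choose $x\in X(\theta_0)$ with $|x-s|\le\varepsilon$. Since $s$ is close to $x_0\in\operatorname{int}Q$ and $\varepsilon$ is small, $x\in K$. Both $x$ and $x_0$ belong to $N(m',C\varepsilon)$, so $|s-x_0|\le\varepsilon+k\sqrt{C\varepsilon}$. We conclude as in (a). ∎

The following examples show the limits of Theorem 2. In all of them $\theta_0=0$.

EXAMPLE 1. *The square root is optimal for every $n\ge2$.* Let $T$ be the unit sphere, $\Theta=C(T)$, $f(x,\theta)=-x_n$ and $g_t(x,\theta)=\langle t,x\rangle-\theta(t)$. For every $m$ and $r>0$ there is a binding solution $x_0=ru$, with $|u|=1$. For $0<\varepsilon<r$, choose $\theta$ so that $r+\theta$ is the support function of $\{x\in rB\mid\langle u,x\rangle\le r-\varepsilon\}$. Then $\alpha=0$ and $\beta,\gamma\le\varepsilon$, while $S(\theta)$ contains points at distance $\sqrt{2r\varepsilon}$ from $x_0$.

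EXAMPLE 2. *In the plane it is optimal even if only the common right-hand side varies.* Let $\sigma$ be any positive function with $\sigma(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Choose positive integers $\omega_j$ with $\omega_{j+1}\ge4^{j+1}\omega_j$ and $\sigma\le4^{-j}$ on $(0,\pi/\omega_j^2]$. For $t\in T=R/2\pi\mathbb Z$, put $u(t)=(\cos t,\sin t)$ and
$$h(t,r)=r+\frac12\sum_{j\ge1}2^{-j}\omega_j^{-2}\cos(\omega_jt+\omega_j^2r).$$
Since $\partial_rh\ge1/2$, the equation $h(t,g_t(x))=\langle u(t),x\rangle$ defines jointly continuous quasiconvex functions $g_t$. Take $g_t(x,\theta)=g_t(x)-\theta$, $\theta\ge0$, and a fixed nonzero linear objective.

For $r\ge1$ we have $h+\partial_t^2h>0$, so $X(\theta)$ has support function $h(\cdot,r+\theta)$. The solution is $hu+(\partial_th)u'$, evaluated at $(t,r+\theta)$, where $t$ is determined by $m$. For at least one of the values $\theta=\pi/\omega_j^2$ and $\theta=\pi/(2\omega_j^2)$, the $j$-th term of $\partial_th$ changes by at least $2^{-j}/(4\omega_j)$. The other terms together change by $O(4^{-j}/\omega_j)$. For large $j$ the solution therefore moves by at least $2^{-j}\sqrt\theta/C$. Thus the estimate $O(\sigma(\theta)\sqrt\theta)$ fails for every $m$ and every $r\ge1$.

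EXAMPLE 3. *In general $\alpha$ cannot be replaced by a power of $\delta$.* Let $H\subset R$ be closed, nowhere dense and of positive measure. Let $\chi=\exp(-1/\operatorname{dist}(\cdot,H))$, with $\chi=0$ on $H$. Take $n=1$, $g(x)=-x$ and
$$f(y,\theta)=\int_0^y\max\{\chi(\xi)-\theta,0\}\,d\xi,\qquad0\le\theta<1 .$$
Then $f_0$ is strictly increasing, $x_0=-r$ is binding, and $\delta=O(\theta)$. If $p-r\in H$, the set $S(\theta)$ contains $x_0+1/\log(1/\theta)$ for $\theta>0$.

EXAMPLE 4. *General position and the binding condition are needed.* For $f=x_2+\theta x_1$ and $g=-x_2$, no translation or shift of the right-hand side makes the problem solvable for $\theta\neq0$. So rotations cannot be omitted. Example 3 of [7] is unstable at $r=0$ for every motion, so $r$ cannot be prescribed in part (a). A constant objective shows that uniqueness can fail on an open set of $(m,r)$ when no solution is binding.

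## 3. CONCLUSION

Theorem 1(a) contains Theorem 1 of Dugošija [7]. Theorem 1(b) gives the exact replacement, as far as stability is concerned, for his strict quasiconvexity and Slater assumptions. These statements are refinements of the classical localization argument of [1] and [5].

The main contribution is Theorem 2. For binding solutions and almost every position of the objective, part (b) adds the optimal rate to Dugošija's theorem. Part (a) gives that rate in terms of the constraint functions, at almost every level, without assuming a bounded optimal set, convergent feasible sets or a constraint qualification.

Square-root estimates are well known under second-order growth together with regularity of the constraints; see [3] and [10]. For quasiconvex semi-infinite problems, Klatte [12] studies calmness of the optimal value.

The closest generic result known to us is Proposition 8 of Bolte, Daniilidis and Lewis [2]. It states that almost every linear function has a unique maximizer, with quadratic decay, on a given compact convex set. This is the case of a linear $f_0$ in Lemma 4. Drusvyatskiy, Ioffe and Lewis [6] obtain stronger generic conclusions, such as analytic dependence on the tilt, for semi-algebraic data. We know of no earlier generic rate for the solutions when the data are only continuous and quasiconvex.

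Several tools are adapted from other work. Lemma 1 combines the Aleksandrov–Bakelman–Pucci contact argument with the approximation of convex preferences by concavifiable ones [11]. Counting caps goes back to Ewald, Larman and Rogers [9]; see [14, Section 2.3] for its use on the relative positions of two fixed convex bodies. The map $y\mapsto y+\nu$ imitates Minty's parametrization. Regularization of quasiconvex functions by parallel sets appears in [4]. Lemma 3 is a weak form of Krylov's parabolic version of Aleksandrov's theorem [13].
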